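\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Exp}{\mathtt{Exp}}
\newcommand{\grad}{\mathtt{grad}}
\newcommand{\hess}{\mathtt{Hess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Higher-Order Dual Smoothness Removes the Condition Number from the Leading Cost of Stochastic Nonconvex--Strongly-Concave Minimax Optimization on Riemannian Manifolds}
\author{Claude}
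\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under first-order smoothness, stochastic nonconvex--strongly-concave minimax optimization needs $\kappa$ times as many samples as nonconvex minimization to make the gradient of the value function small, where $\kappa$ is the condition number. Adaptive methods are often analyzed under an additional smoothness assumption that concerns only the dual gradient. We show that such an assumption removes $\kappa$ from the leading term, and we determine the noise-dependent terms that remain. We consider $L$-smooth, geodesically strongly concave problems on complete Riemannian manifolds, with initial gap $\Delta$ and gradient noise of variances $\sigma_x^2$ and $\sigma_y^2$. The dual gradient is H\"older smooth of order $p>1$ with constant $L_p$; the case $p=2$ is a Lipschitz Jacobian. For $p\le2$, we give a single-loop method that knows only $p$ and its budget $T$. For large $T$ it converges at the rate $T^{-1/4}$, with a leading constant independent of $\kappa$, $\sigma_y$ and $L_p$. For every $p>1$ and all sufficiently small $\epsilon$, a second method, which knows the problem parameters, finds an $\epsilon$-stationary point of the value function with an expected number
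\[
\cO\Big(\frac{L\Delta\sigma_x^2}{\epsilon^4}+\frac{\kappa^{\frac{3p+1}{2p}}L_p^{1/p}\Delta\sigma_y^2}{\epsilon^{3+1/p}}+\frac{\kappa^2\sigma_y^2}{\epsilon^2}\Big)
\]
of stochastic gradients, plus a noise-free term $\cO(\kappa L\Delta\epsilon^{-2})$ and terms independent of $\epsilon$. For $\kappa\ge3$, each of the three displayed terms is necessary for all randomized algorithms, already in Euclidean space. The methods use exponential maps and parallel transport, and no curvature bound enters the results.
\end{abstract}

\section{Introduction}
Many robust learning models combine geometric constraints with an adversary, and can be accessed only through samples. They lead to the \textit{stochastic minimax problem}
\begin{equation}\label{eq.problem}
\min_{x\in\cM_x}\Phi(x),\qquad \Phi(x):=\max_{y\in\cM_y}f(x,y),
\end{equation}
where $\cM_x$ and $\cM_y$ are complete Riemannian manifolds. The objective is $L$-smooth, nonconvex in $x$ and $\mu$-geodesically strongly concave in $y$, and its condition number is $\kappa=L/\mu$.

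For this problem, \citet{wang2026} state the complexity $\cO(\epsilon^{-6})$ for an adaptive single-loop method, and $\cO(\epsilon^{-4})$ under a second-order smoothness assumption. That assumption is one-sided. It asks that the dual gradient $\grad_yf$ have a Lipschitz Jacobian, and it asks nothing more of $\hess_xf$. It therefore cannot improve on the exponent $4$ of smooth nonconvex minimization. In Euclidean space it is also not needed to reach that exponent. This raises the question of whether the assumption makes the \textit{problem} any easier. We show that it does: as $\epsilon\to0$, the inner maximization no longer affects the order of the sample complexity, in $\epsilon$ or in $\kappa$.

\subsection{Motivating examples}
\paragraph{Robust reweighting with orthonormal weights.}
Let $\cM_x$ be a product of Stiefel manifolds, and let $\mathcal L(x)\in\R^n$ collect twice continuously differentiable expected losses of $n$ groups. An adversary reweights the groups through
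\[
f(x,y)=\ip{\operatorname{softmax}(y)}{\mathcal L(x)}-\tfrac c2\|y\|^2,\qquad y\in\R^n,
\]
which is strongly concave in $y$ for large $c$. The dual gradient is affine in $\mathcal L(x)$. Its Jacobian is therefore Lipschitz with a constant that involves only two derivatives of the losses.

\paragraph{Bilinear coupling.}
In Euclidean space, let $f(x,y)=F(x)+\ip{y}{Bx}-\frac12\ip{y}{Hy}$ with $F$ smooth and $H\succ0$. The dual gradient is affine, so its higher-order smoothness constants vanish, however ill conditioned $H$ is.

\subsection{Related works}
Under first-order smoothness and bounded variance, the Euclidean cost of making $\nabla\Phi$ small was reduced from $\kappa^3\epsilon^{-4}$ \citep{lin2020} to $\kappa^2\epsilon^{-4}$ \citep{yang2022} and then to $\kappa\epsilon^{-4}$ \citep{zhang2022}. The factor $\kappa$ was recently shown to be necessary by \citet{zhang2026}, \citet{zhou2026} and \citet{wu2026}. For variance $\sigma^2$ and initial gap $\Delta$, the last work obtains
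\begin{equation}\label{eq.known}
\widetilde\Theta\Big(\frac{\sqrt\kappa L\Delta}{\epsilon^2}+\frac{\kappa L\Delta\sigma^2}{\epsilon^4}+\frac{\kappa^2\sigma^2}{\epsilon^2}\Big),
\end{equation}
up to an initialization term. Parameter-free Euclidean methods include those of \citet{li2023} and \citet{zhai2026}. Riemannian minimax methods are studied by \citet{jordan2022}, \citet{huang2023} and \citet{wang2026}. The constants in the bounds of \citet{li2023} and \citet{wang2026} grow with $\kappa$ even under second-order dual smoothness. To our knowledge, the complexity of the problem under that assumption has not been determined.

Our proofs build on several known ideas. Querying gradients at extrapolated points is the implicit gradient transport of \citet{arnold2019}. \citet{cutkosky2020} combine it with normalized steps to reach $\epsilon^{-7/2}$ in minimization with a Lipschitz Hessian, and \citet{he2024} uses several extrapolated points for higher orders. Adding a quadratic form in the gradient to a saddle function to obtain a Lyapunov function goes back to \citet{brayton1964}; see \citet{ma2026} for a related merit function. A stepsize ratio of order $\kappa$ appears in the local analysis of \citet{li2022}. A coarse search followed by one refinement is used by \citet{zhang2022} and \citet{wu2026}. Our lower bound rescales the quadratic lifting of \citet{zhang2026}. For $p=2$ our threshold involves the product $\kappa^{3/2}L_2$, which \citet{zhouchen2026} identify as the Hessian Lipschitz constant of the Moreau envelope when the full Hessian is Lipschitz.

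\subsection{Main contributions}
We first construct gradient estimators that extrapolate only in the directions in which extra smoothness is available. The dual gradient is extrapolated in both variables and the primal gradient only in $y$. Within a step, all comparisons take place along one geodesic in each manifold, so curvature never appears. With normalized steps this gives a parameter-free single-loop method whose leading term is that of single-level minimization (Theorem~\ref{the.adaptive}).

We then determine the price of the noise. Define
\begin{equation}\label{eq.theta}
\theta:=\frac{L_p^{1/p}}{\mu}\Big(\frac{\epsilon}{\sqrt\kappa}\Big)^{1-1/p}=\frac{\kappa^{\frac{p+1}{2p}}L_p^{1/p}\epsilon^{1-1/p}}{L},
\end{equation}
which tends to zero with $\epsilon$ for every $p>1$. When $\theta\le1$, the middle term of \eqref{eq.known} is replaced by
\[
\frac{L\Delta\,(\sigma_x^2+\theta\kappa\,\sigma_y^2)}{\epsilon^4}.
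\]
Theorem~\ref{the.upper} proves this on manifolds, without logarithmic factors. Theorem~\ref{the.lower} gives a matching Euclidean lower bound for $\kappa\ge3$ and small $\epsilon$. For $p=2$, the dual noise thus costs $\kappa^{7/4}\epsilon^{-7/2}$ in place of $\kappa\epsilon^{-4}$. We do not claim that the noise-free term of Theorem~\ref{the.upper} is optimal.

\section{Preliminaries: Riemannian geometry}
The manifolds are finite-dimensional, connected and complete. At a point $z=(x,y)$ we write $g^x=\grad_xf(z)$, $g^y=\grad_yf(z)$ and $g=(g^x,g^y)$. Given $u\in\cT_x\cM_x$ and $v\in\cT_y\cM_y$, set
\[
z(\alpha,\beta)=\big(\Exp_x(\alpha u),\Exp_y(\beta v)\big),\quad X(\alpha,\beta)=\grad_xf(z(\alpha,\beta)),\quad Y(\alpha,\beta)=\grad_yf(z(\alpha,\beta)).
\]
We identify the tangent spaces along each of the two geodesics by parallel transport. Then $X$ and $Y$ are maps from $\R^2$ into fixed Euclidean spaces. With $A=\hess_xf$, $B=\grad^2_{yx}f$ and $H=-\hess_yf$ evaluated at $z(\alpha,\beta)$, symmetry of the Hessian gives
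\begin{equation}\label{eq.derivatives}
\partial_\alpha X=Au,\qquad \partial_\beta X=B^*v,\qquad \partial_\alpha Y=Bu,\qquad \partial_\beta Y=-Hv .
\end{equation}

\begin{definition}[$\epsilon$-stationary point]
Let $S(x,y)=\|\grad\,\Phi(x)\|+\kappa\|\grad_yf(x,y)\|$. A random point $(x,y)$ is $\epsilon$-stationary if $\E S(x,y)\le\epsilon$.
\end{definition}
By Lemma~\ref{le.value} below, $S$ bounds $\|g^x\|$ as well as $\|g^y\|$ and $\|\grad\,\Phi\|$.

\begin{assumption}[Lipschitz smoothness]\label{ass.smooth}
The function $f$ is $C^2$, and the operators $A$, $B$ and $H$ have norm at most $L$ everywhere.
\end{assumption}

\begin{assumption}[Geodesic strong concavity]\label{ass.concave}
We have $H\succeq\mu\,\mathrm{Id}$ everywhere for some $\mu>0$, and $\Phi^*=\inf\Phi>-\infty$.
\end{assumption}
We assume no bound on curvature or injectivity radius. The two assumptions do constrain $\cM_y$ implicitly; for instance, it cannot be a sphere. We let $\Delta_0>0$ and $D_0$ be upper bounds on the initial gaps $\Phi(x_0)-\Phi^*$ and $\Phi(x_0)-f(x_0,y_0)$.

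\begin{assumption}[Stochastic oracle]\label{ass.oracle}
A call at any point returns estimates of $g^x$ and $g^y$. Conditionally on the past, they are unbiased and have variances at most $\sigma_x^2$ and $\sigma_y^2$.
\end{assumption}
Samples are never reused, and the sampled gradients need not be bounded or continuous.

\begin{assumption}[Dual smoothness of order $p$]\label{ass.dual}
Let $p>1$ be real and $k=\lceil p\rceil-1$. For every $z$ and all unit vectors $u,v$, the map $Y$ is $C^k$, and each of its partial derivatives $\partial^kY$ of order $k$ satisfies
\[
\|\partial^kY(\alpha,\beta)-\partial^kY(\alpha',\beta')\|\le L_p\big(|\alpha-\alpha'|+|\beta-\beta'|\big)^{p-k}.
\]
\end{assumption}
By \eqref{eq.derivatives}, the case $p=2$ holds when $B$ and $H$ are $L_2$-Lipschitz in each variable, which is Assumption~7 of \citet{wang2026}. Below, $C$ and $c$ are positive constants that depend only on $p$ and may change between occurrences.

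\section{Riemannian normalized extrapolated gradient descent ascent}
We begin with a parameter-free method. Its analysis is short, and it introduces the estimators used in the rest of the paper.

\subsection{Algorithm design}
We maintain an estimate $m=(m^x,m^y)$ of $g$. Let $l_0,\dots,l_k$ be the Lagrange basis polynomials for the nodes $0,\frac1k,\dots,1$. For $a\in(0,1]$ put
\[
c_j(a)=l_j(0)+\frac{l_j(a)-l_j(0)}a,\qquad \Lambda=1+\sup_{a\in(0,1]}\sum_{j=0}^k|c_j(a)|<\infty .
\]
A step $(u,v)$ with momentum weights $a,b\in(0,1]$ moves to $z^+=z(1,1)$ and sets
\begin{equation}\label{eq.update}
m^{x+}=(1-a)m^x+a\sum_{j=0}^kc_j(a)\,\widehat X\Big(1,\frac j{ka}\Big),\qquad
m^{y+}=(1-b)m^y+b\sum_{j=0}^kc_j(b)\,\widehat Y\Big(\frac j{kb},\frac j{kb}\Big).
\end{equation}
Here $\widehat X$ and $\widehat Y$ are averages of $n^x$ and $n^y$ fresh samples of $X$ and $Y$, and the results are transported to $z^+$. If $p\le2$, then $c_0=0$, $c_1=1$ and $\Lambda=2$. In that case the two sums reduce to $\widehat X(1,1/a)$ and $\widehat Y(1/b,1/b)$.

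The primal gradient has no extra smoothness in $x$, but by \eqref{eq.derivatives} it inherits smoothness in $y$ from the dual gradient. Extrapolating it in $y$ lets the dual variable move much faster than the primal one without making $m^x$ out of date. Algorithm~\ref{alg.adaptive} uses this freedom, with the convention $0/\|0\|=0$.

\begin{algorithm}[htbp]
\caption{RNEGDA (Riemannian normalized extrapolated gradient descent ascent)}\label{alg.adaptive}
\KwIn{$(x_0,y_0)$, $p\in(1,2]$, budget $T$, arbitrary $\eta^x,\eta^y,a_0>0$.}
Set $q=\frac p{3p+1}$, $s^x=\eta^xT^{-3/4}$, $s^y=\eta^yT^{q-1}$, $a=\min\{1,a_0T^{-1/2}\}$, $b=T^{-2q}$\;
Let $m_0$ be one stochastic gradient at $(x_0,y_0)$\;
\For{$t=0,\dots,T-1$}{
$u_t=-s^xm_t^x/\|m_t^x\|$, \ $v_t=s^ym_t^y/\|m_t^y\|$\;
$x_{t+1}=\Exp_{x_t}(u_t)$, \ $y_{t+1}=\Exp_{y_t}(v_t)$\;
Compute $m_{t+1}$ by \eqref{eq.update} with $n^x=n^y=1$ (two oracle calls)\;
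}
\end{algorithm}

\subsection{Convergence analysis}
Let $e=m-g$ be the estimation error, and let $\E_t$ denote expectation given everything before the current step. The step, the weights and the batch sizes may depend on that past.

\begin{lemma}\label{le.error}
Under Assumptions~\ref{ass.smooth}, \ref{ass.oracle} and \ref{ass.dual}, the update \eqref{eq.update} satisfies
\[
e^{x+}=(1-a)e^x+a\,d^x+a\,\xi^x,\qquad e^{y+}=(1-b)e^y+b\,d^y+b\,\xi^y .
\]
The vectors $d^x,d^y$ are determined by the past and obey
\[
\|d^x\|\le\frac{L\|u\|}a+\Lambda L_p\Big(\frac{\|v\|}a\Big)^p,\qquad \|d^y\|\le\Lambda L_p\Big(\frac{\|u\|+\|v\|}b\Big)^p,
\]
with $d^x=0$ if $a=1$ and $d^y=0$ if $b=1$. The noises have conditional mean zero, with $\E_t\|\xi^x\|^2\le(\Lambda-1)^2\sigma_x^2/n^x$ and $\E_t\|\xi^y\|^2\le(\Lambda-1)^2\sigma_y^2/n^y$.
\end{lemma}

The only bias of first order is $L\|u\|/a$, and it is already present in minimization. The next lemma converts estimation errors into stationarity. Write $E_x=\frac1T\sum_{t<T}\E\|e^x_t\|$, and define $E_y$ in the same way.

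\begin{lemma}\label{le.normalized}
Under Assumptions~\ref{ass.smooth} and \ref{ass.concave}, if $s^y\ge2\kappa s^x$, then Algorithm~\ref{alg.adaptive} satisfies
\[
\frac1T\sum_{t<T}\E S(x_t,y_t)\le\frac{\Delta_0}{s^xT}+2E_x+\kappa\Big(\frac{6D_0}{s^yT}+12E_y+10Ls^y\Big).
\]
\end{lemma}

Since $q>1/4$, every term that carries $\kappa$ turns out to be of lower order. The proofs are in Appendix~\ref{app.adaptive}.

\begin{theorem}\label{the.adaptive}
Let Assumptions~\ref{ass.smooth}--\ref{ass.dual} hold with $p\in(1,2]$. Let $T$ be large enough that $b\le a_0T^{-1/2}\le1$ and $s^y\ge2\kappa s^x$. Then Algorithm~\ref{alg.adaptive} satisfies
\[
\frac1T\sum_{t<T}\E S(x_t,y_t)\le\Big(\frac{\Delta_0}{\eta^x}+\frac{2L\eta^x}{a_0}+2\sigma_x\sqrt{a_0}\Big)T^{-1/4}+Q\,T^{-\frac p{3p+1}},
\]
where $Q=2\sigma_x/a_0+\kappa\big(6D_0/\eta^y+24\sigma_y+100L_p(\eta^y)^p+10L\eta^y\big)$.
\end{theorem}

\begin{remark}
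For every choice of the inputs, the leading coefficient is independent of $\mu$, $\sigma_y$, $L_p$ and $D_0$. If $\sigma_x>0$, the choices $a_0=\sqrt{2L\Delta_0}/\sigma_x$ and $\eta^x=\sqrt{a_0\Delta_0/(2L)}$ turn the leading term into $4(2L\Delta_0\sigma_x^2/T)^{1/4}$. This is the optimal rate of minimization, up to an absolute constant. The theorem is an asymptotic statement: for $p=2$ its last condition reads $T\ge(2\kappa\eta^x/\eta^y)^{28}$. The next two sections locate the accuracy at which the improvement begins.
\end{remark}

\section{Riemannian weighted extrapolated gradient descent ascent}
We now allow any $p>1$ and assume that the problem parameters are known. The aim is to obtain the optimal power of $\kappa$ in every noise-dependent term.

\subsection{Algorithm design}
Algorithm~\ref{alg.adaptive} in effect needs the dual gradient to accuracy $\epsilon/\kappa$ throughout. We will see that accuracy $\epsilon/\sqrt\kappa$ suffices until a short final phase. Fix a tolerance $\nu>0$, and define
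\[
\gamma=\frac1{4L},\qquad \|m\|_w^2=\|m^x\|^2+w\|m^y\|^2,\qquad M(\delta)=(\Lambda L_p)^{1/p}\delta^{1-1/p}.
\]
The method is built from two operations.

$\textsc{Refresh}(\delta)$ replaces $m^x$ and $m^y$ by averages of $1+\lfloor\sigma_x^2/\nu^2\rfloor$ and $1+\lfloor\sigma_y^2/\delta^2\rfloor$ fresh samples at the current point.

$\textsc{Step}(w,\delta,\lambda)$ has stepsize ratio $w$, dual tolerance $\delta$ and momentum floor $\lambda$. It sets
\[
\eta=\frac\gamma w,\qquad \omega=\sqrt w\,\delta,\qquad r=\sqrt{\|m\|_w^2+\nu^2},\qquad \bar a=L\eta+\frac{\gamma M(\nu)}{\sqrt w},\qquad \bar b=2\gamma M(\delta).
\]
It then takes the step $u=-\eta m^x$, $v=\gamma m^y$ and applies \eqref{eq.update} with
\[
a=\min\Big\{1,\frac{\bar ar}\nu\Big\},\quad b=\min\Big\{1,\lambda+\frac{\bar br}\omega\Big\},\quad n^x=1+\Big\lfloor\frac{\Lambda^2a\sigma_x^2}{\nu^2}\Big\rfloor,\quad n^y=1+\Big\lfloor\frac{\Lambda^2b\sigma_y^2}{\delta^2}\Big\rfloor .
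\]
A longer step thus discards more of the old estimate and draws more samples.

\begin{algorithm}[htbp]
\caption{RWEGDA (Riemannian weighted extrapolated gradient descent ascent)}\label{alg.optimal}
\KwIn{$(x_0,y_0)$, the problem parameters, $\Delta>0$, $\nu>0$.}
Set $w_0=2000\kappa$ and $T=\lceil w_0\Delta/(\gamma\nu^2)\rceil$, and draw $\tau$ uniformly from $\{0,\dots,T-1\}$\;
Set $w_j=w_0(1-\gamma\mu/4)^{-j}$, $K=\min\{j\ge0:w_j\ge\kappa w_0\}$ and $\delta_j=\nu(w_jw_K)^{-1/4}$\;
\textbf{Phase I:} $\textsc{Refresh}(\nu/\sqrt{w_0})$, then repeat $\textsc{Step}(w_0,\nu/\sqrt{w_0},1/T)$ for $\tau$ iterations\;
\textbf{Phase II:} $\textsc{Refresh}(\delta_0)$, then run $\textsc{Step}(w_j,\delta_j,\gamma\mu)$ for $j=1,\dots,K$\;
Return the current point\;
\end{algorithm}

We analyze the method from a possibly random starting point with
\begin{equation}\label{eq.init}
\E\Big[\Phi(x_0)-\Phi^*+\frac1L\|g(x_0,y_0)\|_\kappa^2\Big]\le\Delta .
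\end{equation}
The gradient term here can be removed at a cost that does not depend on $\epsilon$.

\begin{lemma}\label{le.warm}
Under Assumptions~\ref{ass.smooth}--\ref{ass.oracle}, from any initial point one can compute a point satisfying \eqref{eq.init} with $\Delta=15\Delta_0$ using
\[
\cO\Big(\kappa^2\Big(1+\frac{\sigma_x^2+\kappa^2\sigma_y^2}{L\Delta_0}\Big)\log\Big(2+\frac{D_0}{\Delta_0}\Big)\Big)\quad\text{oracle calls.}
\]
\end{lemma}

\subsection{Convergence analysis}
The analysis follows the norm of the \textit{estimate} $m$ and never uses the distance to a maximizer or a proximal point. The weight $w=\gamma/\eta$ makes the first-order coupling terms cancel.

\begin{lemma}\label{le.contraction}
Let Assumptions~\ref{ass.smooth} and \ref{ass.concave} hold and let $w\ge\kappa$. In one \textsc{Step}, the vector $\widehat m=m+g(z^+)-g(z)$ satisfies
\[
\|\widehat m\|_w^2\le(1+3L\eta)\|m^x\|^2+(1-\gamma\mu)\,w\|m^y\|^2 .
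\]
\end{lemma}

The actual new estimate differs from $\widehat m$ by the change in the error. This change is correlated with $m$, and only its second moment is controlled. We handle it by placing the errors inside the potential:
\[
h^x=\sqrt{\|e^x\|^2+\nu^2},\qquad h^y=\sqrt{w\|e^y\|^2+\omega^2},\qquad \rho=r+2h^x+4h^y .
\]
The triangle inequality gives
\begin{equation}\label{eq.sandwich}
\|g\|_w\le\rho\le\|g\|_w+5(h^x+h^y).
\end{equation}
A superscript $+$ denotes a value after the step, computed with the same $w$ and $\omega$.

\begin{lemma}\label{le.potential}
Let Assumptions~\ref{ass.smooth}--\ref{ass.dual} hold, and let $w\ge\kappa$, $\omega\le\nu$ and $0<\lambda\le1$. With $\widehat r=(\|\widehat m\|_w^2+\nu^2)^{1/2}$, one \textsc{Step} satisfies
\begin{gather}
\E_t(h^{x+})^2\le(1-a)(h^x)^2+3a\nu^2,\qquad \E_t(h^{y+})^2\le(1-b)(h^y)^2+3b\omega^2,\label{eq.h}\\
\big(\E_t(\rho^+)^2\big)^{1/2}\le\widehat r+2h^x+(4-\lambda)h^y+(5\bar a+8\bar b)r+8\lambda\omega .\label{eq.rho}
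\end{gather}
\end{lemma}

For the two phases we need the tolerance to satisfy
\begin{equation}\label{eq.regime}
\nu^2\le L\Delta,\qquad M(\nu/\sqrt{w_0})\le\theta L/w_0,\qquad\theta\le1 .
\end{equation}
In Phase~I, the function $f+\rho^2/(500L)$ serves as a Lyapunov function.

\begin{lemma}\label{le.phase1}
Under Assumptions~\ref{ass.smooth}--\ref{ass.dual}, \eqref{eq.init} and \eqref{eq.regime}, Phase~I ends at a point with $\E\|g\|_{w_0}^2\le C\nu^2$. Its expected number of oracle calls is at most
\[
C\Big(\frac{L\Delta(\sigma_x^2+\theta\kappa\sigma_y^2)}{\nu^4}+\frac{\kappa\sigma_y^2}{\nu^2}+\frac{\kappa L\Delta}{\nu^2}\Big).
\]
\end{lemma}

In Phase~II, the dual contraction in Lemma~\ref{le.contraction} pays for raising the weight to order $\kappa^2$. The primal stepsizes decrease geometrically, so the potential grows only by a constant factor.

\begin{lemma}\label{le.phase2}
Under the conditions of Lemma~\ref{le.phase1}, Phase~II ends at a point with $\E S^2\le C\nu^2$. Its expected number of oracle calls is at most $C\big((\sigma_x^2+\kappa^2\sigma_y^2)/\nu^2+\kappa\log(2\kappa)\big)$.
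\end{lemma}

Together these give the main upper bound. The proofs are in Appendix~\ref{app.upper}.

\begin{theorem}\label{the.upper}
Let Assumptions~\ref{ass.smooth}--\ref{ass.dual} and \eqref{eq.init} hold. Suppose that $\epsilon^2\le L\Delta$ and that $\theta$ in \eqref{eq.theta} is at most $1$. For a suitable $c=c(p)$, Algorithm~\ref{alg.optimal} with $\nu=c\epsilon$ returns a point with $\E S^2\le\epsilon^2$. Its expected number of oracle calls is at most
\[
C\Big(\frac{L\Delta\sigma_x^2}{\epsilon^4}+\frac{\kappa^{\frac{3p+1}{2p}}L_p^{1/p}\Delta\sigma_y^2}{\epsilon^{3+1/p}}+\frac{\kappa^2\sigma_y^2}{\epsilon^2}+\frac{\kappa L\Delta}{\epsilon^2}+\kappa\log(2\kappa)\Big).
\]
\end{theorem}

\begin{remark}
The second term equals $\theta\kappa L\Delta\sigma_y^2/\epsilon^4$. It vanishes when the dual gradient is affine, as in the bilinear example. In that case the dual noise contributes only at order $\epsilon^{-2}$.
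\end{remark}

\section{Lower complexity bounds}
None of the noise-dependent terms of Theorem~\ref{the.upper} can be improved. The first term below is the bound of \citet{arjevani2023} for minimization, and the third follows from a two-point test like that of \citet{wu2026}. The middle term identifies the effect of dual smoothness. The proof is in Appendix~\ref{app.lower}.

\begin{theorem}\label{the.lower}
For every $p>1$ there is $c>0$ with the following property. Let $\kappa\ge3$ and $\epsilon^2\le cL\Delta$. Consider the Euclidean instances, of all dimensions, that satisfy Assumptions~\ref{ass.smooth}--\ref{ass.dual} and \eqref{eq.init}. Suppose that on each of them a randomized algorithm returns $\widehat x$ with $\E\|\nabla\Phi(\widehat x)\|\le\epsilon$, using at most $N$ oracle calls in expectation. Then
\[
N\ge c\Big(\frac{L\Delta\sigma_x^2}{\epsilon^4}+\min\{1,\theta\}\frac{\kappa L\Delta\sigma_y^2}{\epsilon^4}+\frac{\kappa^2\sigma_y^2}{\epsilon^2}\Big).
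\]
\end{theorem}

\begin{remark}
Where both theorems apply, they match up to a constant as soon as $\sigma_x^2\ge\kappa\epsilon^2\log(2\kappa)$. If $\sigma_x=\sigma_y=\sigma$, the cost $L\Delta\sigma^2/\epsilon^4$ of minimization is multiplied by $1+\kappa\min\{1,\theta\}$. For $p=2$ this factor has order
\[
\begin{cases}
\kappa, & \epsilon L_2/L^2\ge\kappa^{-3/2},\\
\kappa^{7/4}\sqrt{\epsilon L_2}/L, & \kappa^{-7/2}\le\epsilon L_2/L^2\le\kappa^{-3/2},\\
1, & \epsilon L_2/L^2\le\kappa^{-7/2}.
\end{cases}
\]
In the first range the upper bound is \eqref{eq.known}, which is Euclidean and holds with constant probability and up to logarithms. In the other two it is Theorem~\ref{the.upper}.
\end{remark}

\section{Conclusion}
Any H\"older continuity of the Jacobian of the dual gradient removes the condition number from the leading sample complexity of smooth nonconvex--strongly-concave problems. For small $\epsilon$ we determined the remaining noise-dependent terms, apart from a warm-up cost independent of $\epsilon$, and showed that they do not depend on curvature.

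Three questions remain open here. The noise-free term of Theorem~\ref{the.upper} has a factor $\kappa$, where accelerated Euclidean methods have $\sqrt\kappa$. Our parameter-free method has a larger second term than the optimal one. Finally, both methods use exponential maps and parallel transport, and we have not analyzed cheaper retractions or tested the methods numerically.

\appendix
\section{Useful lemmas}
The first lemma collects standard facts.

\begin{lemma}\label{le.value}
Under Assumptions~\ref{ass.smooth} and \ref{ass.concave}, the function $\Phi$ is $C^2$ with $\|\hess\,\Phi\|\le2\kappa L$, and
\begin{gather*}
0\le\Phi(x)-f(z)\le\frac{\|g^y\|^2}{2\mu},\qquad \|\grad\,\Phi(x)-g^x\|\le\kappa\|g^y\|,\\
|f(z(1,1))-f(z)-\ip{g^x}u-\ip{g^y}v|\le L\|u\|^2+L\|v\|^2 .
\end{gather*}
\end{lemma}
\begin{proof}
Strong concavity gives $f(x,\Exp_yv)\le f(z)+\|g^y\|\|v\|-\frac\mu2\|v\|^2$. By the Hopf--Rinow theorem a maximizer $y^*(x)$ exists, and the first bound follows. Integrating $H\succeq\mu\,\mathrm{Id}$ along a minimizing geodesic gives $\mu\,d(y,y^*(x))\le\|g^y\|$, so the maximizer is unique. By the implicit function theorem $y^*$ is $C^1$, and $\grad\,\Phi(x)=\grad_xf(x,y^*(x))$ and $\hess\,\Phi=A+B^*H^{-1}B$. This bounds $\hess\,\Phi$, and $\|\grad\,\Phi(x)-g^x\|\le L\,d(y,y^*(x))\le\kappa\|g^y\|$. Finally, the second derivative of $\alpha\mapsto f(z(\alpha,\alpha))$ is at most $L(\|u\|+\|v\|)^2$ in absolute value.
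\end{proof}

\begin{lemma}\label{le.interpolation}
Let $\varphi$ be a vector-valued $C^k$ function on $\R$ whose $k$-th derivative is $(p-k)$-H\"older with constant $G$. For $a\in(0,1]$,
\[
\Big\|\sum_{j=0}^kc_j(a)\,\varphi\Big(\frac j{ka}\Big)-\varphi(0)-\frac{\varphi(1)-\varphi(0)}a\Big\|\le\Lambda Ga^{-p},
\]
and the left side is zero if $a=1$.
\end{lemma}
\begin{proof}
With $\psi(t)=\varphi(t/a)$, the vector on the left is $\sum_jc_j(a)\psi(j/k)-\psi(0)-(\psi(a)-\psi(0))/a$. By the definition of $c_j$, this expression vanishes for $\psi=l_j$, and hence for all polynomials of degree at most $k$. We may therefore replace $\psi$ by its Taylor remainder $R$ of order $k$ at zero. On $[0,1]$ we have $\|R^{(k)}\|\le Ga^{-p}$, and integration gives the same bound for $R'$ and $R$. Since $R(0)=0$, the expression has norm at most $(\sum_j|c_j(a)|+1)Ga^{-p}$. If $a=1$, then $c_j(1)=l_j(1)$ and the sum equals $\varphi(1)$.
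\end{proof}

\section{Proof of Theorem~\ref{the.adaptive}}\label{app.adaptive}
\begin{proof}[Proof of Lemma~\ref{le.error}]
Let $\xi^x$ and $\xi^y$ be the sampling errors of the two sums in \eqref{eq.update}. Their variance bounds follow from Assumption~\ref{ass.oracle} and $\sum_jc_j^2\le(\Lambda-1)^2$. Subtracting $X(1,1)$ and $Y(1,1)$ from \eqref{eq.update} gives the recursions with
\begin{align*}
d^x&=\frac{1-a}a\big(X(0,0)-X(1,0)\big)+\Big[\sum_jc_j(a)X\Big(1,\frac j{ka}\Big)-X(1,0)-\frac{X(1,1)-X(1,0)}a\Big],\\
d^y&=\sum_jc_j(b)Y\Big(\frac j{kb},\frac j{kb}\Big)-Y(0,0)-\frac{Y(1,1)-Y(0,0)}b .
\end{align*}
By Assumption~\ref{ass.dual} and the binomial formula, $\alpha\mapsto Y(\alpha,\alpha)$ satisfies the hypothesis of Lemma~\ref{le.interpolation} with $G=L_p(\|u\|+\|v\|)^p$. This bounds $d^y$.

The first part of $d^x$ has norm at most $L\|u\|/a$. For the second, suppose first that $\|v\|=1$. Take any unit vector $u'$ at $x^+=\Exp_x(u)$, and let $Y'$ be the map $Y$ associated with the point $(x^+,y)$ and the directions $(u',v)$. By \eqref{eq.derivatives},
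\[
\partial_\beta\ip{X(1,\beta)}{u'}=\ip{\partial_\alpha Y'(0,\beta)}v .
\]
Hence $\beta\mapsto X(1,\beta)$ is $C^k$, and its $k$-th derivative is $(p-k)$-H\"older with constant $L_p$. For general $v$ the constant is $L_p\|v\|^p$, and Lemma~\ref{le.interpolation} applies. The same lemma shows that the biases vanish when the weights equal $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.normalized}]
We use the elementary inequality $\ip{g'}{m'/\|m'\|}\ge\|g'\|-2\|m'-g'\|$, valid for all vectors $g',m'$. Let $D=\Phi-f\ge0$. By Lemma~\ref{le.value} and $s^y\ge2\kappa s^x$,
\begin{align*}
D(z_{t+1})-D(z_t)&\le\kappa s^x\|g_t^y\|-s^y\big(\|g_t^y\|-2\|e_t^y\|\big)+2\kappa L(s^x)^2+L(s^y)^2\\
&\le-\tfrac12s^y\|g_t^y\|+2s^y\|e_t^y\|+\tfrac32L(s^y)^2 .
\end{align*}
Summing gives $\bar G:=\frac1T\sum_{t<T}\E\|g_t^y\|\le 2D_0/(s^yT)+4E_y+3Ls^y$. Next, $\|m_t^x-\grad\,\Phi(x_t)\|\le\|e_t^x\|+\kappa\|g_t^y\|$, so
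\[
\Phi(x_{t+1})-\Phi(x_t)\le-s^x\big(\|\grad\,\Phi(x_t)\|-2\|e_t^x\|-2\kappa\|g_t^y\|\big)+\kappa L(s^x)^2 .
\]
Thus the average of $\E S$ is at most $\Delta_0/(s^xT)+2E_x+3\kappa\bar G+\kappa Ls^x$. Insert the bound on $\bar G$ and use $s^x\le s^y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the.adaptive}]
Unroll the recursions of Lemma~\ref{le.error}, with $\Lambda=2$. The accumulated primal noise has second moment at most $a^2\sigma_x^2\sum_{i\ge0}(1-a)^{2i}\le a\sigma_x^2$, and likewise for the dual noise. Therefore
\[
E_x\le\frac{\sigma_x}{aT}+\sigma_x\sqrt a+\frac{Ls^x}a+2L_p\Big(\frac{s^y}a\Big)^p,\qquad
E_y\le\frac{\sigma_y}{bT}+\sigma_y\sqrt b+2L_p\Big(\frac{2s^y}b\Big)^p .
\]
We have $(s^y/a)^p\le(s^y/b)^p=(\eta^y)^pT^{-q}$, because $(3q-1)p=-q$. Since $q\le1/3$, it follows that
\[
E_x\le\Big(\sigma_x\sqrt{a_0}+\frac{L\eta^x}{a_0}\Big)T^{-1/4}+\Big(\frac{\sigma_x}{a_0}+2L_p(\eta^y)^p\Big)T^{-q},\qquad E_y\le\big(2\sigma_y+8L_p(\eta^y)^p\big)T^{-q}.
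\]
Substitute these bounds and $s^y\le\eta^yT^{-q}$ into Lemma~\ref{le.normalized}.
\end{proof}

\section{Proof of Theorem~\ref{the.upper}}\label{app.upper}
\begin{proof}[Proof of Lemma~\ref{le.warm}]
This is the usual two-timescale argument \citep{lin2020,yang2022}. Let $\widehat g$ be an average of $n$ samples at the current point. First take steps $u=0$, $v=\gamma\widehat g^y$. By Lemma~\ref{le.value}, the gap $D=\Phi-f$ satisfies
\[
\E_tD^+\le D-\tfrac34\gamma\|g^y\|^2+\frac{\gamma\sigma_y^2}{4n}\le(1-\gamma\mu)D+\frac{\gamma\sigma_y^2}{4n}.
\]
With $n=1+\lfloor\sigma_y^2/(\mu\Delta_0)\rfloor$, we have $\E D\le\Delta_0$ after $\lceil4\kappa\log(2+2D_0/\Delta_0)\rceil$ steps.

Next take $n_0=\lceil32\kappa^2\rceil$ steps $u=-\eta\widehat g^x$, $v=\gamma\widehat g^y$ with $\eta=\gamma/(8\kappa^2)$. For $\Psi=\Phi-\Phi^*+D\ge0$, Lemma~\ref{le.value} gives
\[
\Psi^+\le\Psi+\ip{2\,\grad\,\Phi-g^x}u-\ip{g^y}v+3\kappa L\|u\|^2+L\|v\|^2
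\]
and $\ip{2\,\grad\,\Phi-g^x}{g^x}\ge\frac12\|g^x\|^2-2\kappa^2\|g^y\|^2$. Since $3\kappa L\eta\le\frac14$,
\[
\E_t\Psi^+\le\Psi-\frac\eta4\|g^x\|^2-\frac\gamma2\|g^y\|^2+\frac{\eta\sigma_x^2+\gamma\sigma_y^2}{4n}.
\]
Take $n=1+\lfloor n_0(\eta\sigma_x^2+\gamma\sigma_y^2)/\Delta_0\rfloor$. Then $\E\Psi\le3\Delta_0$ throughout. As $\eta n_0\ge1/L$, the average of $\E\|g\|_\kappa^2$ over the starting points of these steps is at most $12L\Delta_0$. Return one of these points uniformly at random.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.contraction}]
Let $A$, $B$ and $H$ now denote the averages of these operators over $z(\alpha,\alpha)$, $\alpha\in[0,1]$. They obey the same bounds as before. By \eqref{eq.derivatives}, $\widehat m=(m^x+Au+B^*v,\ m^y+Bu-Hv)$. Because $w\eta=\gamma$, we have $\ip{m^x}{B^*v}+w\ip{m^y}{Bu}=0$. Using $\|Hv\|^2\le L\ip v{Hv}$, we get
\begin{align*}
\|\widehat m\|_w^2-\|m\|_w^2&=-2\eta\ip{m^x}{Am^x}-2\gamma w\ip{m^y}{Hm^y}+\|Au+B^*v\|^2+w\|Bu-Hv\|^2\\
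&\le(2L\eta+2L^2\eta^2+2wL^2\eta^2)\|m^x\|^2+2L^2\gamma^2\|m^y\|^2-2\gamma w(1-\gamma L)\ip{m^y}{Hm^y}.
\end{align*}
Here $2L^2\eta^2\le2wL^2\eta^2=L\eta/2$ and $2L^2\gamma^2=\gamma L/2\le\gamma\mu w/2$. The last term is at most $-\frac32\gamma\mu w\|m^y\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.potential}]
We first bound the biases. We have $\|u\|\le\eta r\le\gamma r/\sqrt w$ and $\|v\|\le\gamma r/\sqrt w$. Also $\Lambda L_ps^p=\delta'\,(M(\delta')s/\delta')^p$ for all $s\ge0$ and $\delta'>0$. If $a<1$, Lemma~\ref{le.error} gives
\[
\|d^x\|\le\nu\Big[\frac{L\eta}{\bar a}+\Big(\frac{\gamma M(\nu)}{\bar a\sqrt w}\Big)^p\Big]\le\nu,
\]
since the two fractions sum to $1$. If $b<1$, then $b\delta\ge M(\delta)(\|u\|+\|v\|)$, so $\|d^y\|\le\delta$. When a weight equals $1$, the corresponding bias is zero. The batch sizes give
\[
a^2\E_t\|\xi^x\|^2\le a\nu^2,\qquad wb^2\E_t\|\xi^y\|^2\le b\omega^2 .
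\]
By convexity, $\E_t\|e^{x+}\|^2\le(1-a)\|e^x\|^2+2a\nu^2$, and similarly for $y$. This is \eqref{eq.h}.

Write $|Z|_t=(\E_tZ^2)^{1/2}$. We use $\sqrt{s^2+s'}\le s+s'/(2s)$ for $s>0$. With $h^x\ge\nu$ and $h^y\ge\omega$, it turns \eqref{eq.h} into
\[
|h^{x+}|_t\le(1-\tfrac a2)h^x+\tfrac32a\nu,\qquad |h^{y+}|_t\le(1-\tfrac b2)h^y+\tfrac32b\omega .
\]
Next, $m^+=\widehat m+\big(a(d^x-e^x),\,b(d^y-e^y)\big)+(a\xi^x,b\xi^y)$. The first two terms are determined by the past, and the second has $w$-norm at most $J=a(h^x+\nu)+b(h^y+\omega)$. Since $\widehat r\ge\nu\ge\omega$,
\[
|r^+|_t\le\sqrt{(\widehat r+J)^2+a\nu^2+b\omega^2}\le\widehat r+J+\tfrac12(a\nu+b\omega).
\]
Minkowski's inequality now gives
\[
|\rho^+|_t\le|r^+|_t+2|h^{x+}|_t+4|h^{y+}|_t\le\widehat r+2h^x+(4-b)h^y+5a\nu+8b\omega .
\]
Finally, $b\ge\lambda$, $a\nu\le\bar ar$ and $b\omega\le\lambda\omega+\bar br$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.phase1}]
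Consider the run continued for all $T$ steps. Here $w=w_0$, $\omega=\nu$ and $\lambda=1/T$. Since $M(\nu)/\sqrt w\le M(\nu/\sqrt w)$, condition \eqref{eq.regime} and the choice of $T$ give
\begin{equation}\label{eq.rates}
L\eta\le\bar a\le2L\eta,\qquad\bar b\le2\theta L\eta,\qquad1\le L\eta T\le2L\Delta/\nu^2 .
\end{equation}

\emph{Drift of $\rho^2$.} Put $P=36L\eta r$ and $U=\gamma\mu w\|m^y\|^2/(2r)$. Both lie in $[0,\rho]$. Lemma~\ref{le.contraction} gives $\widehat r\le r+\frac32L\eta r-U$. By \eqref{eq.rho}, \eqref{eq.rates} and $\nu\le r$, we obtain $|\rho^+|_t\le\rho+P-U$. Hence
\begin{equation}\label{eq.rhosq}
\E_t(\rho^+)^2\le\rho^2+3\rho P-\rho U\le\rho^2+108L\eta r\rho-1000L\gamma\|m^y\|^2,
\end{equation}
where we used $\rho\ge r$ and $\mu w=2000L$.

\emph{Drift of $f$.} Let $h=h^x+h^y$. By Lemma~\ref{le.value}, $g=m-e$ and $L\eta\le L\gamma=\frac14$,
\[
f(z^+)-f(z)\le-\tfrac34\eta\|m^x\|^2+\tfrac54\gamma\|m^y\|^2+\eta rh=-\tfrac34\eta(r^2-\nu^2)+2\gamma\|m^y\|^2+\eta rh .
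\]

\emph{Lyapunov function.} Let $W=f-\Phi^*+\rho^2/(500L)$. By \eqref{eq.sandwich} and Lemma~\ref{le.value}, $\rho^2/(500L)\ge4\|g^y\|^2/\mu\ge\Phi-f$, so $W\ge0$. After the refresh, $\E(h^x)^2$ and $\E(h^y)^2$ are at most $2\nu^2$. Thus $\E W_0\le C\Delta$ by \eqref{eq.init}, \eqref{eq.sandwich} and $\nu^2\le L\Delta$, and all later second moments are finite by \eqref{eq.rhosq}. When the two drifts are added, the terms in $\|m^y\|^2$ cancel. With $\rho\le r+4h$ and $\nu\le h$,
\[
\E_tW^+-W\le-\tfrac12\eta r^2+\tfrac34\eta\nu^2+2\eta rh\le-\tfrac14\eta r^2+5\eta h^2 .
\]
Let $\mathcal R$ and $\mathcal H$ be the averages over $t<T$ of $\E r_t^2$ and $\E[(h_t^x)^2+(h_t^y)^2]$. Summing and using $\eta T\ge\Delta/\nu^2$ gives $\mathcal R\le C\nu^2+40\mathcal H$.

\emph{Estimation errors.} Since $r\ge\nu$, and since $\bar a$ and $\lambda+\bar b$ lie in $[1/T,1]$,
\[
\bar a\le a\le\bar a\,r/\nu,\qquad\lambda+\bar b\le b\le(\lambda+\bar b)\,r/\nu .
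\]
By \eqref{eq.h}, $\bar a(h^x)^2\le(h^x)^2-\E_t(h^{x+})^2+3\bar a\nu r$. The same holds for $h^y$ with $\lambda+\bar b$ in place of $\bar a$. Summing gives $\mathcal H\le4\nu^2+6\nu\sqrt{\mathcal R}$. The two inequalities together yield $\mathcal R+\mathcal H\le C\nu^2$. As $\tau$ is uniform and independent of the run, $\E\|g_\tau\|_{w_0}^2\le\E\rho_\tau^2\le C\nu^2$.

\emph{Cost.} By \eqref{eq.rates}, $\E\sum_ta_t\le CL\Delta/\nu^2$ and $\E\sum_tb_t\le C(1+\theta L\Delta/\nu^2)$. A step uses at most $C(1+a_t\sigma_x^2/\nu^2+b_t\kappa\sigma_y^2/\nu^2)$ calls, and $T\le C\kappa L\Delta/\nu^2$. Adding the cost of the refresh gives the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le.phase2}]
Here $\lambda=\gamma\mu=1/(4\kappa)$ and $\omega_j=\nu(w_j/w_K)^{1/4}\le\nu$. For every $s>0$, summing a geometric series gives
\begin{equation}\label{eq.geometric}
\sum_{j=0}^K\lambda(w_0/w_j)^s=\sum_{j=0}^K\lambda(w_j/w_K)^s\le1+4/s .
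\end{equation}
We have $\gamma L/w_0\le\lambda$ and $\delta_j\le(\nu/\sqrt{w_0})(w_0/w_j)^{1/4}$. Hence \eqref{eq.regime} implies
\begin{equation}\label{eq.rates2}
L\eta_j\le\bar a_j\le2\lambda(w_0/w_j)^{1/2},\qquad\bar b_j\le2\lambda(w_0/w_j)^{(1-1/p)/4}.
\end{equation}

Let $\rho_j$ be the potential after step $j$, computed with $(w_j,\omega_j)$. Let $\rho_0$ be its value after the refresh, computed with $(w_0,\omega_0)$. Lemma~\ref{le.phase1} and \eqref{eq.sandwich} give $\E\rho_0^2\le C\nu^2$.

At the start of step $j$, let $r,h^y$ be computed with $(w_j,\omega_j)$, and let $\tilde r,\tilde h^y$ be computed with $(w_{j-1},\omega_{j-1})$. Thus $\rho_{j-1}=\tilde r+2h^x+4\tilde h^y$. Since $w_{j-1}=(1-\lambda/4)w_j$ and $\omega_{j-1}^2\ge(1-\lambda/4)\omega_j^2$, we have
\[
(4-\lambda)h^y\le4\tilde h^y,\qquad r\le2\tilde r,\qquad\widehat r\le(1+\tfrac32L\eta_j)\tilde r,
\]
the last by Lemma~\ref{le.contraction}. Inequality \eqref{eq.rho} and Minkowski's inequality give
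\[
(\E\rho_j^2)^{1/2}\le(1+12\bar a_j+16\bar b_j)(\E\rho_{j-1}^2)^{1/2}+8\lambda\omega_j .
\]
By \eqref{eq.geometric} and \eqref{eq.rates2}, $\sum_j(\bar a_j+\bar b_j)\le C$ and $\sum_j\lambda\omega_j\le C\nu$. Therefore $\E\rho_j^2\le C\nu^2$ for all $j\le K$. Since $w_K\ge4\kappa^2$, the final point satisfies
\[
S\le\|g^x\|+2\kappa\|g^y\|\le2\|g\|_{w_K}\le2\rho_K .
\]

For the cost, $\E r\le C\nu$ at every step, so $\E\sum_ja_j\le C$ and $\E b_j\le C\lambda\nu/\omega_j$. As $\delta_j^{-2}=(w_K/\nu^2)(w_j/w_K)^{1/2}$,
\[
\E\sum_j\frac{b_j}{\delta_j^2}\le\frac{Cw_K}{\nu^2}\sum_j\lambda(w_j/w_K)^{1/4}\le\frac{Cw_K}{\nu^2}.
\]
The refresh uses at most $2+(\sigma_x^2+w_K\sigma_y^2)/\nu^2$ calls. The claim follows from $w_K\le2\kappa w_0$ and $K\le1+16\kappa\log\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the.upper}]
If $c\le1$ and $\Lambda^{1/p}c^{1-1/p}\le1/2000$, then $M(\nu/\sqrt{w_0})\le\theta\mu/2000=\theta L/w_0$, so \eqref{eq.regime} holds. The constants in Lemmas~\ref{le.phase1} and \ref{le.phase2} do not depend on $c$. Decreasing $c$ if necessary gives $\E S^2\le\epsilon^2$. Add the costs of the two phases, and use \eqref{eq.theta} and $\epsilon^2\le L\Delta$.
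\end{proof}

\section{Proof of Theorem~\ref{the.lower}}\label{app.lower}
We use the randomly rotated chain function of \citet{carmon2020} with the stochastic oracle of \citet[Section~4]{arjevani2023}. In the following statement, the bounds on derivatives of all orders come from the former paper. The oracle and the query bound come from the latter. The bound on $\nabla F(0)$ is immediate from the definition of the function, which gives $\|\nabla F(0)\|=\sqrt e$.

\begin{lemma}[\citealp{carmon2020,arjevani2023}]\label{le.hard}
There are numerical constants $\varsigma,\ell_1,\ell_2,\dots$ with the following property. For every integer $n\ge4$ and every $\pi\in(0,1]$, there are a dimension $d$ and a random smooth function $F:\R^d\to\R$, with an unbiased gradient oracle of variance at most $\varsigma^2(1-\pi)/\pi$, such that:
\begin{itemize}
\item[(1)] $F(0)-\inf F\le12n$, $\|\nabla F(0)\|\le2$, and $\nabla^iF$ is $\ell_i$-Lipschitz for every $i\ge1$;
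\item[(2)] for every randomized algorithm, with probability at least $1/2$, each of its first $(n-\log4)/(2\pi)$ query points satisfies $\|\nabla F\|\ge1/2$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{the.lower}]
Stop the algorithm if it is about to exceed $8N$ calls. By Markov's inequality, on every instance it still returns $\widehat x$ with $\|\nabla\Phi(\widehat x)\|\le8\epsilon$ with probability at least $3/4$. It suffices to prove each of the three terms separately. All instances start at the origin.

\emph{Scaling.} The tensor $\nabla^{k+1}F$ is bounded and Lipschitz. So there is $\ell=\ell(p)$ such that $\|\nabla^2F\|\le\ell$ and $\nabla^{k+1}F$ is $(p-k)$-H\"older with constant $\ell$. Let $\epsilon'=25\epsilon$. Given $s>0$ and $\sigma\ge0$, set
\[
n=\Big\lfloor\frac\Delta{24\epsilon's}\Big\rfloor,\qquad\frac1\pi=1+\frac{\sigma^2}{(\varsigma\epsilon')^2},\qquad F_s(x)=\epsilon'sF(x/s).
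\]
Suppose that $n\ge4$. Then $F_s(0)-\inf F_s\le\Delta/2$, $\|\nabla F_s(0)\|\le2\epsilon'$ and $\|\nabla^2F_s\|\le\epsilon'\ell/s$. The H\"older constant of $\nabla^{k+1}F_s$ is at most $\epsilon'\ell/s^p$, and the scaled oracle has variance at most $\sigma^2$. Suppose that $8N$ calls find a point with $\|\nabla F_s\|\le12\epsilon<\epsilon'/2$ with probability at least $3/4$. Counting the output as one more query, Lemma~\ref{le.hard} gives $8N+1\ge n/(4\pi)$, and hence
\begin{equation}\label{eq.base}
N\ge\frac{c\,\Delta\sigma^2}{s\,\epsilon^3}.
\end{equation}

\emph{First term.} Take $f(x,y)=F_s(x)-\frac\mu2y^2$ with $s=\epsilon'\ell/L$ and $\sigma=\sigma_x$, and return the dual gradient exactly. This gradient is linear, so Assumptions~\ref{ass.smooth}--\ref{ass.dual} hold. The condition $\epsilon^2\le cL\Delta$ gives \eqref{eq.init} and $n\ge4$. Since $\Phi=F_s$, inequality \eqref{eq.base} gives the first term.

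\emph{Third term.} On $\R\times\R$ take $f_\pm(x,y)=Lxy-\frac\mu2y^2\pm(9\epsilon/\kappa)y$, and add Gaussian noise of variance $\sigma_y^2>0$ to the dual gradient. The assumptions hold, and the left side of \eqref{eq.init} is at most $122\epsilon^2/L\le\Delta$. Here $\Phi_\pm'(x)=\kappa Lx\pm9\epsilon$, so no $x$ has $|\Phi'_\pm(x)|\le8\epsilon$ for both signs. The two laws of the output are therefore at total variation distance at least $1/2$. Each call contributes $162\epsilon^2/(\kappa\sigma_y)^2$ to the Kullback--Leibler divergence of the transcripts. Pinsker's inequality gives $8N\ge\kappa^2\sigma_y^2/(324\epsilon^2)$.

\emph{Second term.} We may assume $L_p>0$. Let $\zeta=\sqrt{2/\kappa}$, $\sigma=\sigma_y/\zeta$ and
\[
s=\max\Big\{\frac{2\epsilon'\ell}L,\Big(\frac{\zeta^{p+1}\epsilon'\ell}{L_p}\Big)^{1/p}\Big\},\qquad\text{so that}\qquad\frac1s\ge c\,\frac L\epsilon\min\{1,\theta\}.
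\]
If $n<4$, then $\min\{1,\theta\}L\Delta/\epsilon^2\le C$, and the second term is dominated by the third. Otherwise use the quadratic lifting
\[
f(x,y)=F_s(\zeta y)-\frac L2\|\zeta y-x\|^2 .
\]
Since $\|\nabla^2F_s\|\le L/2$, we have $\mu\,\mathrm{Id}\preceq H\preceq3\mu\,\mathrm{Id}\preceq L\,\mathrm{Id}$, while $\|A\|=L$ and $\|B\|=\zeta L\le L$. The dual gradient is $\zeta\nabla F_s(\zeta y)$ plus a linear map, so Assumption~\ref{ass.dual} holds with constant $\zeta^{p+1}\epsilon'\ell/s^p\le L_p$. We evaluate the linear parts exactly. One call for $f$ is then simulated by one call for $F_s$, with dual variance at most $\zeta^2\sigma^2=\sigma_y^2$.

The value function is $\Phi(x)=\max_{x'}\{F_s(x')-\frac L2\|x'-x\|^2\}$. Thus $\Phi\ge F_s$ and $\Phi(0)\le F_s(0)+\|\nabla F_s(0)\|^2/L$. Also $\|g(0,0)\|_\kappa^2=2\|\nabla F_s(0)\|^2$. The left side of \eqref{eq.init} is therefore at most $\Delta/2+12(\epsilon')^2/L\le\Delta$. At the maximizer $x'$ we have $\nabla\Phi(x)=L(x'-x)=\nabla F_s(x')$, and so
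\[
\|\nabla F_s(x)\|\le\|\nabla F_s(x')\|+\tfrac L2\|x'-x\|=\tfrac32\|\nabla\Phi(x)\| .
\]
The output thus satisfies $\|\nabla F_s(\widehat x)\|\le12\epsilon$ with probability at least $3/4$. Inequality \eqref{eq.base} with $\sigma^2=\kappa\sigma_y^2/2$ gives the second term.
\end{proof}

\end{document}
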